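# The Least Delay of Lossless Coding at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the delay of a sequential lossless code can be when the code must attain the entropy rate. Our sources are stationary and ergodic, with finite letter entropy. The lower bounds also need a non-lattice condition, which for a memoryless source over a finite alphabet excludes only the dyadic case. For every such source we determine the least long-run probability that the delay exceeds $d$, up to a factor of two in $d$ and a doubly logarithmic factor in the probability. For a non-dyadic memoryless source over a finite alphabet we find the exact exponent, which is set by the *least* likely letter. For non-lattice sources we also determine the least expected delay up to an absolute constant, and give a necessary and sufficient condition for attaining the entropy with bounded delay. Geometric and Poisson sources meet this condition.

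## I. Introduction

Elias' arithmetic code compresses a source sequentially to its entropy rate. The price is a random delay $D$: after a source word has been encoded, more letters must usually enter the encoder before the decoder can reproduce that word. It is natural to ask how much of this delay belongs to the arithmetic code, and how much is forced on every code that attains the entropy.

Gallager [1] bounded the expected delay of the arithmetic code for a memoryless source, and Savari and Gallager [2] extended the bound to cost channels. Gallager's bound involves both the largest letter probability $\alpha$ and the smallest one $\beta$. Shayevitz, Zamir and Feder [3] removed the dependence on $\beta$, and proved that

$$\Pr(D>d)\le 4\alpha^d\bigl(1+d\log(1/\alpha)\bigr).$$

They also gave a sufficient condition for a source with memory to have bounded expected delay, and asked for a description of the expected delay in terms of the whole source distribution.

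Shayevitz, Meron, Feder and Zamir [4] then imposed a hard limit on the delay, for memoryless sources over finite alphabets. They showed that the redundancy decays with an exponent at least the Rényi entropy $H_2$, and that this exponent is finite for almost every source. Delay caused by a fixed-rate link [5] and delay counted in code bits [6] are different problems. We know of no earlier lower bound on the tail or the mean of $D$ that covers all codes attaining the entropy.

In Theorem 1 (Section III) we construct, for every memoryless source over a finite alphabet, a code without redundancy for which

$$\Pr(D>d)=O(d^3\beta^d)$$

after every history. If the source is not dyadic, no code attaining the entropy can bring the long-run average of this probability below $\beta^d$. The optimal exponent is thus $\log(1/\beta)$, which exceeds both $\log(1/\alpha)$ and $H_2$ unless the source is uniform.

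The lower bound is a case of our main result. With each source we associate a number $\Lambda(d)$, the probability left over in a certain bin packing problem. Let $\pi^*(d)$ be the least long-run probability of a delay above $d$, among codes attaining the entropy. Theorems 2 and 3 (Sections IV and V) show that every non-lattice stationary ergodic source of finite letter entropy satisfies

$$\pi^*(d)\ge\Lambda(d),\qquad \pi^*(2d-1)\le A_0\,\Lambda(d)\log\log\frac{8}{\Lambda(d)},$$

where $A_0$ is an absolute constant.

For the same sources, Theorem 4 (Section V) says exactly when the entropy can be attained with bounded delay. For example, three letters of delay suffice for any geometric source with ratio at least $1/2$. Theorem 5 (Section VI) shows that the least expected delay is, within absolute constants, the mean time for which two independent continuations of one past agree. Theorem 6 (Section VII) carries the exact exponent over to non-lattice Markov sources and a class of hidden Markov sources.

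## II. Sequential Coding in Brief

The source $(X_n)_{n\in\mathbb Z}$ is stationary and ergodic over a finite or countable alphabet $\mathcal X$. We assume $H(X_1)<\infty$ and entropy rate $H>0$. The encoder sees only $X^n=X_1\cdots X_n$. We write $P(x)$ and $P(z|x)$ for probabilities of words, and consider only words of positive probability. Logarithms are binary, and $\|\cdot\|$ is the $\ell^1$ norm.

An *encoder* maps each word $x$ to a bit string $\mathcal E(x)$, so that $\mathcal E(x)$ is a prefix of $\mathcal E(xa)$ for every letter $a$. A bit string $b$ *determines* $x$ if almost every source sequence whose code stream begins with $b$ begins with $x$. The *delay* $D_n$ is the least $d\ge0$ for which $\mathcal E(X^{n+d})$ determines $X^n$. A code *attains the entropy* if

$$\limsup_{n\to\infty}\frac1n\mathbb E|\mathcal E(X^n)|\le H\qquad\text{and}\qquad \frac{D_n}{n}\to0\ \text{ in probability}.$$

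The second condition rules out encoders that save bits merely by falling behind. We write $\underline\pi(d)$ and $\overline\pi(d)$ for the lower and upper limits of $\frac1N\sum_{n<N}\Pr(D_n>d)$. The quantity $\pi^*(d)$ is the infimum of $\overline\pi(d)$ over codes attaining the entropy.

A bit string $b$ labels a *binary interval* $\mathcal J(b)\subseteq[0,1)$ of length $2^{-|b|}$. The arithmetic code maps words to nested intervals $\mathcal I(x)$ of length $P(x)$, and emits the label of the smallest binary interval containing $\mathcal I(x)$.

Our codes are built differently. Write a number $\mu>0$ as $\sum_{j\ge1}2^{e_j}$ with integers $e_1>e_2>\cdots$, using the finite expansion when there is one. We call the terms the *digits* of $\mu$. The *bins* of $\mu$ have capacities $c_j(\mu)=2^{e_j}/\mu$, with $c_j=0$ if there is no $j$th digit. They depend only on $\log\mu$ modulo 1, and satisfy

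$$\sum_jc_j=1,\qquad c_1>\tfrac12,\qquad c_{j+1}\le \tfrac12c_j. \tag{1}$$

A *parsing rule* cuts the source into phrases. After each concatenation $u$ of phrases, the possible next phrases form a prefix-free set of nonempty words, of total conditional probability one.

**Lemma 1.** *Give each concatenation $u$ of phrases a weight $\mu(u)>0$, with $\mu(\emptyset)=1$. Suppose each phrase $w$ following $u$ has an index $\varphi_u(w)\ge1$ such that*

$$\sum_{w:\ \varphi_u(w)=j}\frac{\mu(uw)}{\mu(u)}\le c_j(\mu(u))\qquad\text{for all }j. \tag{2}$$

*Then there is an encoder, emitting bits only at phrase ends, for which $|\mathcal E(u)|\le\log(1/\mu(u))$ and $\mathcal E(uw)$ determines $u$.*

*Proof.* We construct sets $S(u)$, each a disjoint union of binary intervals whose lengths are the digits of $\mu(u)$. Start with $S(\emptyset)=[0,1)$ and $\mathcal E(\emptyset)$ empty.

Let $J$ be the $j$th interval of $S(u)$. Collect all digits of all weights $\mu(uw)$ with $\varphi_u(w)=j$. By (2), they are powers of two with sum at most $|J|$. Placed consecutively in nonincreasing order, they form disjoint binary subintervals of $J$. This defines the sets $S(uw)$.

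Let $\mathcal E(uw)$ be the label of $J$. The labels are nested along any source sequence, and $|J|\ge\mu(uw)$ gives the length bound.

Almost every sequence whose code stream begins with $\mathcal E(uw)$ has a parsed prefix $u'$, longer than $u$, with $S(u')\subseteq J\subseteq S(u)$. Incomparable concatenations have disjoint sets, so $u'$ begins with $u$. ∎

Splitting a probability into its binary digits goes back to Knuth and Yao [7], and is the basis of homophonic coding [8]. Here the next phrase chooses among the homophones, in the spirit of bits-back coding [9].

## III. Memoryless Source

In this section the source is memoryless over a finite alphabet, and the letter $0$ has the least probability $\beta>0$. The source is *dyadic* if all its letter probabilities are integer powers of two.

**Theorem 1.** *(i) There is an encoder with $|\mathcal E(x)|\le\log(1/P(x))$ for all $x$, such that*

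$$\Pr(D_n>d\mid X^n=x)\le A(d+1)^3\beta^d\qquad\text{for all }n,x,d, \tag{3}$$

*where $A$ depends only on the source.*

*(ii) If the source is not dyadic, every code attaining the entropy has $\underline\pi(d)\ge\beta^d$ for all $d\ge0$.*

The idea behind (i) is as follows. To use Lemma 1 with $\mu=P$, the phrase probabilities must fill all bins exactly. This requires many phrases of every small size. Runs of the least likely letter supply them while keeping the phrases as short as possible.

Fix an integer $L$. A *phrase* consists of $L$ arbitrary letters, called *free*, followed by further letters up to and including the second nonzero one. Let $F(t)$ be the total probability of the phrases whose probability is less than $t$.

**Lemma 2.** *If $L$ is large enough, every phrase probability $t$ satisfies $F(t)\ge t(\log(1/t)+3)$.*

*Proof.* Choose $\ell$ with $2^\ell\beta\ge2\log(1/\beta)$, and take $L\ge\ell$. Put $m=\lfloor\log(1/t)/\log(1/\beta)\rfloor$, so that every word of length $m$ has probability at least $t$. Since $t\le\alpha^L$, we have $m>\ell$ for large $L$.

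At least $2^\ell(m-\ell)$ words of length $m$ have exactly one nonzero letter after position $\ell$. Extend each with zeros until its probability first falls below $t$. The resulting words are prefix-free, have probability at least $\beta t$, and do not complete a phrase. Hence

$$F(t)\ge2^\ell(m-\ell)\beta t\ge2t\bigl(\log(1/t)-(\ell+1)\log(1/\beta)\bigr).$$

For large $L$ the right side is at least $t(\log(1/t)+3)$. ∎

*Proof of Theorem 1(i).* Take the bins of any $\mu$. Go through the phrases in nonincreasing order of probability, and put each into the first bin that has room for it.

Suppose a phrase of probability $t$ does not fit. By (1), the total free room is then at most

$$\sum_j\min(c_j,t)\le t(\log(1/t)+3).$$

But the free room equals the probability of the unplaced phrases, which is at least $t+F(t)$. This contradicts Lemma 2. So every phrase is placed, and Lemma 1 applies with $\mu(u)=P(u)$.

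If $D_n>d$, the next $d$ letters contain fewer than two phrase ends. They therefore consist of at most $2L$ free letters, at most three other nonzero letters, and zeros. Given $x$, there are at most $|\mathcal X|^{2L+3}(d+1)^3$ such continuations. Each has probability at most $\beta^{d-2L-3}$, which proves (3). ∎

Part (ii) is proved at the end of the next section.

*Example: Take the probabilities $(0.1,0.8,0.1)$. As long as the middle letter repeats from the start, the arithmetic code's interval contains $1/2$ and no bit is emitted. After such a history, its delay exceeds $d$ with probability at least $0.8^d$. For the code above, this probability is $O(d^3\,0.1^d)$ after every history.*

## IV. A Lower Bound for All Codes

We return to a general source. Let $T$ be the shift, let $Q_d$ be the conditional law of $X^d$ given the past $(X_n)_{n\le0}$, and put

$$\imath_d=\log\frac1{Q_d(X^d)}.$$

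Thus $\imath_{d+e}=\imath_d+\imath_e\circ T^d$. We call the source *lattice* if there are an integer $k\ge1$ and a measurable function $g$ of the source sequence, with $|g|=1$, such that

$$g\circ T=e^{2\pi\mathrm ik\,\imath_1}\,g\quad\text{almost surely}. \tag{4}$$

Dyadic sources are lattice. They must be excluded, since a Huffman code attains their entropy with no delay. A related arithmetic dichotomy governs the redundancy of block codes [10].

Let $Q$ be a distribution on a countable set. An *assignment* $\varphi$ gives each atom of $Q$ an index in $\{0,1,2,\dots\}$, where $0$ means that the atom is *left over*. Define

$$\Lambda(Q,\mu)=\inf\{Q(\varphi=0):\ Q(\varphi=j)\le c_j(\mu)\text{ for all }j\ge1\},$$

$$\Lambda(d)=\mathbb E\,\Lambda(Q_d,2^U),$$

where $U$ is uniform on $[0,1)$ and independent of the source.

**Theorem 2.** *For a non-lattice source, every code attaining the entropy satisfies $\underline\pi(d)\ge\Lambda(d)$ for all $d\ge0$.*

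In outline, we show that every code has weights resembling those of Lemma 1. Attaining the entropy forces their ratios to follow the source probabilities. The non-lattice condition then makes their logarithms uniform modulo 1, so the code cannot choose convenient bins.

We first need a continuous version of $\Lambda$. The *overflow* of an assignment is $\sum_{j\ge1}(Q(\varphi=j)-c_j(\mu))^+$. For $M\ge1$, let $\Lambda_M(Q,\mu)$ be the infimum, over all assignments, of $Q(\varphi=0)$ plus $M$ times the overflow.

**Lemma 3.** *$\Lambda_M$ is $M$-Lipschitz in $Q$. In $\mu$ it is right-continuous, and continuous outside the dyadic rationals. Moreover, $\Lambda_M\uparrow\Lambda$ as $M\to\infty$.*

*Proof.* The cost of a fixed assignment is $M$-Lipschitz in $Q$ and in the vector $(c_j(\mu))$. This vector has the stated continuity in $\ell^1$. Also, $\Lambda_M$ is nondecreasing in $M$, and $\Lambda_M\le\Lambda\le1$.

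Choose $\varphi_M$ of cost at most $\Lambda_M+1/M$, so its overflow is at most $2/M$. Pass to a subsequence converging pointwise in $\{0,1,\dots,\infty\}$. No atom has limit $\infty$, because $c_j\to0$ and the overflow tends to zero. By dominated convergence, the limit has no overflow and leaves over at most $\lim_M\Lambda_M$. ∎

Now fix a code attaining the entropy. Extending a construction of [4], let $B(x)$ be the union of the intervals $\mathcal J(\mathcal E(y))$, over all $y$ that begin with $x$ and whose codeword determines $x$. Put $\mu(x)=|B(x)|$. The sets $B(xa)$ are disjoint subsets of $B(x)$, and $B(x)\subseteq\mathcal J(\mathcal E(x))$.

Let $q(z|x)=\mu(xz)/\mu(x)$, with $q=0$ if $\mu(x)=0$. Let $U_n=\log\mu(X^n)$ modulo 1, with $U_n=0$ if $\mu(X^n)=0$. Finally, let $\nu$ be uniform on $\{0,\dots,N-1\}$ and independent of the source.

**Lemma 4.** *For each fixed $j$, as $N\to\infty$,*

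$$\frac{q(X_{\nu+1}^{\nu+j}\mid X^\nu)}{P(X_{\nu+1}^{\nu+j}\mid X^\nu)}\to1\quad\text{in probability}. \tag{5}$$

*If the source is non-lattice, $(Q_d\circ T^\nu,U_\nu)$ converges in distribution to $(Q_d,U)$.*

*Proof.* Let $h(x)=2-2\sum_a\sqrt{P(a|x)q(a|x)}$, a number in $[0,2]$. Since $(1-h/2)e^{h/2}\le1$, the process

$$Z_N=\sqrt{\frac{\mu(X^N)}{P(X^N)}}\,\exp\Bigl(\frac12\sum_{n<N}h(X^n)\Bigr)$$

is a supermartingale, and $\mathbb EZ_N\le1$.

Choose $m=o(N)$ so that $G=\{D_N\le m\}$ has probability tending to one. On $G$ we have $\mu(X^N)\ge2^{-|\mathcal E(X^{N+m})|}$. Together with $\ln Z_N\le Z_N$, this gives

$$\sum_{n<N}\mathbb Eh(X^n)\le2+\ln2\Bigl(\mathbb E|\mathcal E(X^{N+m})|-\mathbb E\Bigl[1_G\log\frac1{P(X^N)}\Bigr]\Bigr)+2N\Pr(G^c).$$

The first expectation on the right is at most $NH+o(N)$. The second is at least $NH-o(N)$, by the Shannon–McMillan–Breiman theorem. Hence $\mathbb Eh(X^\nu)\to0$. Since

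$$\sum_aP(a|x)\Bigl(\sqrt{q(a|x)/P(a|x)}-1\Bigr)^2\le h(x),$$

we obtain (5) for $j=1$. Multiplying $j$ consecutive ratios gives the general case.

By (5) and martingale convergence, $U_{\nu+j}-U_\nu+\imath_j\circ T^\nu$ tends to zero modulo 1 in probability. We now use the classical argument for circle extensions [11]. Fix an integer $k\ne0$, and consider the unitary operator

$$Vf=e^{-2\pi\mathrm ik\,\imath_1}\,f\circ T$$

on $L^2$. A nonzero fixed vector would have constant modulus, by ergodicity, and would give (4). So $V$ has no such vector, and the mean ergodic theorem gives $\frac1J\sum_{j<J}V^jf\to0$ in $L^2$.

Replacing $\nu$ by $\nu+j$ changes a bounded expectation by $O(j/N)$. Thus, for bounded $f$ and fixed $J$,

$$\mathbb E\bigl[e^{2\pi\mathrm ikU_\nu}f\circ T^\nu\bigr]=\mathbb E\Bigl[e^{2\pi\mathrm ikU_\nu}\Bigl(\frac1J\sum_{j<J}V^jf\Bigr)\circ T^\nu\Bigr]+o(1).$$

Letting $N\to\infty$ and then $J\to\infty$ shows that the left side tends to zero.

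The law of $Q_d\circ T^\nu$ does not depend on $N$, so the laws of the pairs are tight. Taking for $f$ the bounded continuous functions of $Q_d$ identifies every limit as the law of $(Q_d,U)$. ∎

*Proof of Theorem 2.* Fix $x$ of length $n$ with $\mu(x)>0$. The maximal intervals among those defining $B(x)$ are disjoint, and their lengths sum to $\mu(x)$.

These intervals can be grouped so that group $j$ has total length equal to the $j$th digit of $\mu(x)$. If $\mu(x)$ is a power of two, use a single group. Otherwise list the lengths in nonincreasing order. Each partial sum is a multiple of the next length, so one partial sum equals the leading digit. Remove that initial group and repeat.

For $z$ of length $d$, set $\varphi(z)=0$ if $\mathcal E(xz)$ does not determine $x$. Otherwise let $\varphi(z)$ be the group containing $\mathcal J(\mathcal E(xz))$. The sets $B(xz)$ are disjoint, so $q(\varphi=j\mid x)\le c_j(\mu(x))$. Therefore

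$$\Pr(D_n>d\mid X^n=x)\ge\Lambda_M\bigl(P(\cdot|x),2^{U_n}\bigr)-M\sum_z\bigl(P(z|x)-q(z|x)\bigr)^+.$$

This also holds when $\mu(x)=0$, since the right side is then at most zero.

Take $x=X^\nu$ and average. The last sum has mean tending to zero, by (5). Martingale convergence gives $\mathbb E\|P(\cdot|X^\nu)-Q_d\circ T^\nu\|\to0$. Lemmas 3 and 4 now yield $\underline\pi(d)\ge\mathbb E\Lambda_M(Q_d,2^U)$. Let $M\to\infty$. ∎

Two estimates of $\Lambda(d)$ will be used. An atom larger than $c_1=2^{-U}$ must be left over, so

$$\Lambda(d)\ge\mathbb E(1-\imath_d)^+. \tag{6}$$

Also, $2^U$ almost surely has infinitely many digits. Over a finite alphabet, some bin of positive capacity is then too small for every atom, so the atoms cannot all be placed. Hence

$$\Lambda(d)\ge\mathbb E\min\{Q_d(z):Q_d(z)>0\}\qquad\text{if }|\mathcal X|<\infty. \tag{7}$$

It remains to make condition (4) checkable. By *loops* we mean the letters of a memoryless source, the excursions of a Markov source from a fixed state, or the gaps of a renewal source.

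**Lemma 5.** *If such a source satisfies (4), then $k\log p$ is an integer for every loop probability $p$. In particular, a memoryless lattice source over a finite alphabet is dyadic.*

*Proof.* Condition on a loop ending at time zero. The loops $Y_n$ are then i.i.d. Writing $\sigma$ for their shift, (4) gives $g\circ\sigma=\phi(Y_1)g$, where $\phi(y)=e^{-2\pi\mathrm ik\log p(y)}$. Thus

$$\mathbb E\bigl[g\,(\bar g\circ\sigma^n)\,\phi(Y_1)\cdots\phi(Y_n)\bigr]=1\qquad\text{for all }n.$$

Approximate $g$ within $1/4$ in $L^1$ by a function of $Y_{-r},\dots,Y_r$ of modulus at most one. This changes the expectation by at most $1/2$. For $n>2r$ the new expectation equals $a\,(\mathbb E\phi)^{n-2r-1}$, with $a$ independent of $n$. Its averages over $n$ tend to zero unless $\mathbb E\phi=1$. Hence $\phi\equiv1$.

For the last claim, write the letter probabilities as $p_a=\omega^{n_a}$, with $\omega=2^{-1/k}$ and positive integers $n_a$. The polynomial $2z^k-1$ is irreducible, so $\sum_az^{n_a}-1$ also vanishes at $\omega e^{2\pi\mathrm i/k}$. This says $\sum_ap_ae^{2\pi\mathrm in_a/k}=1$, which forces $k$ to divide every $n_a$. ∎

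Theorem 1(ii) follows from Theorem 2, Lemma 5 and (7).

## V. Approaching the Lower Bound

Let $\psi(\lambda)=\lambda\log\log(8/\lambda)$, with $\psi(0)=0$. This function is continuous, increasing and concave on $[0,1]$, and $\psi(\lambda)\ge\lambda$.

**Theorem 3.** *For every source as in Section II and every $d\ge1$, some code attaining the entropy has*

$$\overline\pi(2d-1)\le A_0\,\psi(\Lambda(d)),$$

*where $A_0$ is an absolute constant. If $\Lambda(d)=0$, the code can be chosen so that $D_n\le2d-1$ always.*

The plan is to use blocks of $d$ letters as phrases, and to prolong a phrase only when its first block is left over. The encoder knows only a finite past, so its assignments will overflow slightly. The next lemma repairs this at a small cost.

**Lemma 6.** *An assignment with overflow at most $\varepsilon$ can be modified, without changing the atoms left over, so that $Q(\varphi=j)\le(1+6\sqrt\varepsilon)c_j$ for all $j\ge1$.*

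*Proof.* We may assume $0<\varepsilon\le1$. Move to bin 1 the content of every bin $j\ge2$ that holds more than $(1+\sqrt\varepsilon)c_j$. At least a fraction $\sqrt\varepsilon/(1+\sqrt\varepsilon)$ of that content is overflow, so at most $2\sqrt\varepsilon$ is moved. Bin 1 now holds at most $c_1+3\sqrt\varepsilon$, and $c_1>1/2$. ∎

*Proof of Theorem 3.* For a word $x$ of $i$ blocks, let $P_x$ be the conditional law of the next block, and put

$$\delta(x)=\mathbb E\bigl[\|P_x-Q_d\circ T^{id}\|\bigm| X^{id}=x\bigr].$$

By martingale convergence, $\delta_i=\mathbb E\delta(X^{id})$ tends to zero.

*The case $\Lambda(d)=0$.* Almost surely, $\Lambda_1(Q_d,\mu)=0$ for almost every $\mu$, and hence for every $\mu$ by right-continuity. Thus $\Lambda_1(P_x,\mu)\le\delta(x)$ for all $\mu$. Moving the leftover blocks to bin 1 gives an assignment with nothing left over, and with overflow at most $\varepsilon(x)=\delta(x)+2^{-i}$.

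Apply Lemma 6, take the blocks as phrases, and define

$$\mu(xz)=\frac{\mu(x)P_x(z)}{1+6\sqrt{\varepsilon(x)}}.$$

Lemma 1 gives $D_n\le2d-1$. The expected extra length charged to block $i$ is $\mathbb E\log(1+6\sqrt{\varepsilon(X^{id})})$, which tends to zero. So the code attains the entropy.

*Weights in the general case.* Choose $M_i\ge36$ with $M_i\to\infty$ and $M_i\delta_i\to0$. Put $\eta_i=6/\sqrt{M_i}\le1$. For a word $x$ of $i$ blocks, set

$$\mu(x)=a_iP(x),\qquad v(x)=\Lambda_{M_i}(P_x,\mu(x)).$$

Here $a_0=1$ and $a_{i+1}=a_i/(1+\eta_i)$, except that an extra factor $2^{-s}$, with $s\in[0,1)$, is included whenever $i+1$ is a perfect square.

If this $s$ were uniform, $\log\mu(x)$ would be uniform modulo 1 for each $x$, up to the next square. The mean of $v(X^{id})$ would then be at most $\Lambda(d)+M_i\delta_i$. We fix $s$ so that the sum of $\mathbb Ev(X^{id})$ over this stretch is no larger than its average over $s$.

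For each $x$ choose an assignment of cost at most $\min(1,v(x)+1/M_i)$. Its overflow is at most $1/M_i$. By Lemma 6 we may assume that bin $j$ holds at most $(1+\eta_i)c_j$. The leftover probability $\lambda(x)$ satisfies

$$\limsup_{I\to\infty}\frac1I\sum_{i<I}\mathbb E\lambda(X^{id})\le\Lambda(d). \tag{8}$$

*Phrases.* Suppose a phrase starts after $x$, and write $\lambda=\lambda(x)$. If its first block has a bin, the phrase ends there. Otherwise it enters a *second stage*, which is the interval algorithm of Han and Hoshi [12].

Choose numbers $r_j\ge0$ with sum $\lambda$, such that $P_x(\varphi=j)+r_j\le(1+\eta_i)c_j$. Cut $[0,1)$ into consecutive parts of lengths $r_j/\lambda$. Map the subsequent blocks to nested subintervals of $[0,1)$ as in arithmetic coding, using their conditional probabilities. End the phrase when the interval lies in a single part, and give the phrase the index of that part.

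The parts after the $j$th have total length at most $2^{2-j}/\lambda$. An interval that has not stopped either lies in this remainder, or has one of the first $j$ cut points in its interior. So the probability that the stage is still running when its interval first has length at most $t\le1$ is at most

$$\min_j\Bigl(jt+\frac{2^{2-j}}\lambda\Bigr)\le t\Bigl(\log\frac1{t\lambda}+4\Bigr). \tag{9}$$

Since $H>0$, the intervals shrink to points, and the phrase ends almost surely.

The phrases with index $j$ have total probability at most $(1+\eta_i)c_j$, so (2) holds. Lemma 1 gives a code with $|\mathcal E(X^n)|\le\log(1/P(X^n))+o(n)$.

To check that $D_n/n\to0$, take $t=n^{-2}$ in (9) and multiply by $\lambda$. A union bound shows that, with probability tending to one, no phrase starting before time $2n$ continues after its second stage has gathered $2\log n$ bits of self-information. For fixed $\epsilon\in(0,1/2)$, each of the two consecutive windows of $\epsilon n$ letters after time $n$ carries $\epsilon nH+o(n)$ bits almost surely. With probability tending to one, both windows therefore contain a phrase end, and $D_n\le2\epsilon n$. The code thus attains the entropy.

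*Delay.* Call a block *slow* if its probability, given all earlier blocks, exceeds $2^{-1/2}$. By (6), the upper limit of the probability that block $i$ is slow is at most

$$\Pr(\imath_d\le\tfrac12)\le2\Lambda(d).$$

After $k$ blocks that are not slow, the interval of a second stage has length at most $2^{-k/2}$. By (9), the expected number of second-stage blocks that are not slow, in a phrase starting after $x$, is at most

$$\lambda\sum_{k\ge0}\min\Bigl\{1,\ 2^{-k/2}\Bigl(\frac k2+\log\frac1\lambda+4\Bigr)\Bigr\}\le A_1\psi(\lambda),$$

with $A_1$ absolute. By (8) and Jensen's inequality, the expected long-run fraction of second-stage blocks is at most $(2+A_1)\psi(\Lambda(d))$.

If neither of the two blocks after the one containing $X_n$ belongs to a second stage, then the first of them is a whole phrase, and $D_n\le2d-1$. The theorem follows with $A_0=2(2+A_1)$. ∎

The case of bounded delay has a simple description. Call a distribution *full* if every number in $[0,1]$ is the probability of some set. By Kakeya's theorem [13], a distribution with atoms $t_1\ge t_2\ge\cdots$ is full if and only if $t_i\le\sum_{l>i}t_l$ for every $i$.

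**Theorem 4.** *If $Q_d$ is almost surely full, the entropy can be attained with delay at most $4d-1$. Conversely, if a non-lattice source has a code attaining the entropy with delay at most $d$, then $Q_d$ is almost surely full.*

*Proof.* For the converse, Theorem 2 gives $\Lambda(d)=0$. So, almost surely, the first bin $2^{-U}$ can be filled arbitrarily closely. The set of values taken by a discrete probability measure is closed and symmetric about $1/2$. For $Q_d$ it contains almost every point of $[1/2,1]$, and hence all of $[0,1]$.

For the direct part, by Theorem 3 it suffices to show that $\Lambda(2d)=0$. Almost surely, the law of the first block is full, and so is the law of the second block given each value of the first.

Represent bin $j$ by the interval $(b_j,b_{j-1}]$, where $b_j=\sum_{l>j}c_l$. Represent the $i$th largest atom of the first block by $(a_i,a_{i-1}]$, where $a_i=\sum_{l>i}t_l$. By (1) we have $b_j\le b_{j-1}/2$, while Kakeya's condition gives $a_i\ge a_{i-1}/2$. Hence each atom meets at most two bins. Since the second block is full, it can divide the atom between them in exactly the required proportion. ∎

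*Example: The geometric source $p_a=(1-\theta)\theta^a$ is full when $\theta\ge1/2$. Its entropy is then attained with a delay of at most three letters.*

More generally, consider a memoryless source over an infinite alphabet. Suppose that for some $d$ the numbers $\log(1/P(z))$, $z\in\mathcal X^d$, have bounded gaps. Then $F_d(t)=\Pr(P(X^d)<t)$ is at least $ct$ on $(0,1]$, for some $c>0$. It follows that

$$F_{2d}(t)\ge\sum_{z\in\mathcal X^d}\min(P(z),ct)\ge t\qquad\text{for all small }t.$$

For large $e$, all words of length $e$ have probabilities in this range, and $F_e\ge F_{2d}$. So $Q_e$ is full, and bounded delay is possible.

This covers every geometric source, with $d=1$, and every Poisson source, with $d=2$. For the Poisson source, as $j$ runs from $0$ to $a/2$, the self-information of the pair $(a+j,a-j)$ rises in bounded steps by a total of order $a$. Passing from $(a,a)$ to $(a+1,a+1)$ raises it by only $O(\log a)$.

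An infinite alphabet does not suffice by itself. Removing $r$ atoms from a full distribution leaves probability at least $2^{-r}$. For the non-lattice source $p_a\propto3^{-2^a}$, removing the $m^d$ words of length $d$ with all letters below $m$ leaves only $O(d\,3^{-2^m})$. So no $Q_d$ is full, and the entropy cannot be attained with bounded delay.

## VI. Expected Delay

Draw two independent continuations of the same infinite past. They agree for $d$ letters with probability $\kappa(d)=\mathbb E2^{-\imath_d}$. The mean time of their first disagreement is

$$\tau=\sum_{d\ge0}\kappa(d).$$

For a memoryless source, $\tau=1/(1-\sum_ap_a^2)$.

**Theorem 5.** *The arithmetic code satisfies $\mathbb ED_n\le300\,\tau$ for all $n$. For a non-lattice source, every code attaining the entropy satisfies*

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\mathbb ED_n\ge\frac{\tau+1}3.$$

*Hence the entropy of a non-lattice source can be attained with bounded expected delay if and only if $\tau<\infty$.*

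Here the expectation includes the history, whereas the bounds of [3] hold for each history separately. For the upper bound we use a form of the point-counting argument of [3].

**Lemma 7.** *For the arithmetic code, fix $x$, a length $e$, and $t\in(0,1]$. The words $z$ of length $e$ for which $P(z|x)\le t$ and $\mathcal E(xz)$ does not determine $x$ have total conditional probability at most $t(2\log(1/t)+7)$.*

*Proof.* Let $\gamma$ be the power of two in $[tP(x),2tP(x))$. The binary intervals of length $\gamma$ inside $\mathcal I(x)$ form an interval $I'$, which omits less than $4tP(x)$ of $\mathcal I(x)$. Among the maximal binary subintervals of $I'$, at most two have any given length. Together they have at most $2\log(1/t)+3$ endpoints.

If $\mathcal I(xz)$ lies in one of these subintervals, then $x$ is determined. Otherwise $\mathcal I(xz)$ lies outside $I'$, or has one of the endpoints in its interior. Adding the two contributions gives the bound. ∎

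*Proof of Theorem 5.* Fix $n$ and $d$. Going backwards from time $n+d$, mark off consecutive windows $W_1,W_2,\dots$ of lengths $d_r=\lfloor d/(r(r+1))\rfloor$. They all lie after time $n$.

Call a window *predictable* if its content has probability above $1/2$, given the letters encoded before it. Empty windows are predictable. By Markov's inequality and the convexity of $Q\mapsto\sum_zQ(z)^2$, the window $W_r$ is predictable with probability at most $2\kappa(d_r)$.

Let $r$ be the least index of a predictable window, and let $x$ be the source word up to the end of $W_r$. The remaining letters up to time $n+d$ have conditional probability at most $2^{1-r}$. If $D_n>d$, then $\mathcal E(X^{n+d})$ does not determine $x$. Whether $W_r$ is predictable depends only on $x$, so Lemma 7 gives

$$\Pr(D_n>d)\le\sum_{r\ge1}2\kappa(d_r)\min\{1,(2r+5)2^{1-r}\}.$$

Summing over $d\ge0$, we get

$$\mathbb ED_n\le2\tau\sum_{r\ge1}r(r+1)\min\{1,(2r+5)2^{1-r}\}\le300\,\tau.$$

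For the lower bound, let $f(y)=(1-|y|)^+$ and $\Sigma=\sum_{d\ge0}\mathbb Ef(\imath_d)$. By Theorem 2, (6) and Fatou's lemma, the lower limit in question is at least $\Sigma$.

Let $\chi$ be the sum of the indicators of the intervals $[\imath_n,\imath_n+1)$, $n<N$. For every integer $k$, the Cauchy–Schwarz inequality gives

$$\sum_{m,n<N}f(\imath_m-\imath_n-k)=\int\chi(y)\chi(y+k)\,dy\le\int\chi^2=\sum_{m,n<N}f(\imath_m-\imath_n).$$

The function $2^{-|y|}$ is convex between consecutive integers, so $2^{-|y|}\le\sum_k2^{-|k|}f(y-k)$. Therefore

$$\sum_{m,n<N}2^{-|\imath_m-\imath_n|}\le3\sum_{m,n<N}f(\imath_m-\imath_n).$$

Take expectations, divide by $N$, and let $N\to\infty$. Stationarity and monotone convergence give $2\tau-1\le3(2\Sigma-1)$, that is, $\Sigma\ge(\tau+1)/3$. ∎

*Example: Consider a binary renewal source whose ones are separated by gaps of length $\ell\ge1$ with probability proportional to $\ell^{-s}$, where $s>2$. Its entropy can be attained with bounded expected delay exactly when $s>3$.*

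Indeed, the log-probabilities of consecutive gap lengths differ by arbitrarily small nonzero amounts, so the source is non-lattice by Lemma 5. The time $a$ since the last one has probability of order $a^{1-s}$. Given $a$, both continuations stay zero for $a$ more letters with probability bounded below. Hence $\tau=\infty$ for $s\le3$.

For $s>3$, the mean wait for the next one is finite. After each common one, the continuations choose different gaps with a fixed positive probability, so $\tau<\infty$. The sufficient condition of [3] fails for every $s$, because further zeros are nearly certain after a long run of zeros.

## VII. Markov and Hidden Markov Sources

The exact exponent of Section III extends to sources with memory, once the letter $0$ is allowed to depend on the history. Let $m_d(x)$ be the least positive value of $P(z|x)$ over words $z$ of length $d$.

**Theorem 6.** *Suppose the alphabet is finite, and there are $\beta,c\in(0,1)$ such that*

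$$c\beta^d\le m_d(x)\le c^{-1}\beta^d\qquad\text{for all }x,d. \tag{10}$$

*Then the conclusion of Theorem 1(i) holds. If the source is also non-lattice, every code attaining the entropy has $\underline\pi(d)\ge c\beta^d$.*

*Proof.* Each $Q_d(z)$ is almost surely a limit of numbers $P(z|x)$. The lower bound therefore follows from Theorem 2 and (7).

For the upper bound, put $\Phi(x)=\liminf_d\beta^{-d}m_d(x)$, a number in $[c,1/c]$. We have $m_{d+1}(x)=\min_aP(a|x)m_d(xa)$, where $a$ ranges over the possible next letters. Hence

$$\beta\Phi(x)=\min_aP(a|x)\Phi(xa).$$

Choose a minimizing letter, and call it the *default* after $x$. By telescoping, a run of $e$ default letters has conditional probability at most $c^{-2}\beta^e$. Define phrases as in Section III, with the default letter in place of $0$.

We verify Lemma 2 after an arbitrary history. Every possible letter has conditional probability at least $p=c\beta$. Choose $b$ with $\beta^b<c$. By (10), every history has at least two continuations of length $b$. Thus phrase probabilities are at most $(1-c\beta^b)^{\lfloor L/b\rfloor}$, which tends to zero with $L$.

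Put $m=\lfloor\log(1/t)/\log(1/p)\rfloor$. At least $2^\ell(\lfloor m/b\rfloor-\ell)$ continuations of length $m$ have exactly one non-default letter after position $\ell b$. Extending them by default letters gives, for $L\ge\ell b$,

$$F(t)\ge2^\ell(\lfloor m/b\rfloor-\ell)\,pt.$$

Choose $\ell$ with $2^\ell p\ge2b\log(1/p)$, and then take $L$ large. Lemma 2 follows, and the bins are filled as before.

Finally, $D_n>d$ leaves $O((d+1)^3)$ possible continuations. Apart from at most $2L+3$ letters, each consists of at most four default runs. Each therefore has probability at most $c^{-8}\beta^{d-2L-3}$. ∎

**Corollary.** *Consider a stationary ergodic Markov source of any finite order over a finite alphabet, in which some cycle has irrational log-probability. Let $\beta$ be the least geometric mean of the transition probabilities around a cycle. Then*

$$\lim_{d\to\infty}\frac1d\log\frac1{\pi^*(d)}=\log\frac1\beta.$$

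*Proof.* The source is non-lattice by Lemma 5. Every walk splits into cycles and a path of bounded length, which gives the left side of (10). Walking to a minimizing cycle and repeating it gives the right side. ∎

Condition (10) also holds for a nonconstant hidden Markov source over a finite alphabet, with finitely many hidden states and all hidden transitions positive. There $P(z|x)$ and $P(z)$ agree within a constant factor. So $m_d(\emptyset)$ is multiplicative in $d$ up to a constant factor, and Fekete's lemma supplies $\beta$.

## VIII. Summary

For non-lattice stationary ergodic sources of finite letter entropy, the delay needed to attain the entropy is governed by how well the probabilities of future words fit into the binary digits of a random number. This determines the optimal tail up to a factor of two in the delay and a doubly logarithmic factor in the probability. It also decides when the delay can be bounded. The arithmetic code is optimal in expected delay up to an absolute constant. For non-lattice memoryless and Markov sources over finite alphabets, the optimal tail exponent is set by the least likely continuation.

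Several questions remain. We do not know whether the factor of two in Theorem 3 is needed for some source, or what the right power of $d$ in (3) is. Lattice sources are not covered by our lower bounds. Our codes, like the ideal arithmetic code, use unlimited precision, and we have not studied their complexity.

## References

[1] R. G. Gallager, unpublished lecture notes, as cited in [3].

[2] S. A. Savari and R. G. Gallager, "Arithmetic coding for finite-state noiseless channels," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[3] O. Shayevitz, R. Zamir and M. Feder, "Bounded expected delay in arithmetic coding," *Proc. ISIT*, 2006. arXiv:cs/0604106.

[4] O. Shayevitz, E. Meron, M. Feder and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, vol. 60, pp. 5470–5485, 2014.

[5] C. Chang and A. Sahai, "The price of ignorance: The impact of side-information on delay for lossless source-coding," arXiv:0712.0873.

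[6] R. Sugiura, M. Nishino, N. Yasuda, Y. Kamamoto and T. Moriya, "Optimal construction of N-bit-delay almost instantaneous fixed-to-variable-length codes," arXiv:2311.02797.

[7] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity*, Academic Press, 1976.

[8] H. N. Jendal, Y. J. B. Kuhn and J. L. Massey, "An information-theoretic treatment of homophonic substitution," *Proc. EUROCRYPT*, 1989.

[9] B. J. Frey and G. E. Hinton, "Efficient stochastic source coding and an application to a Bayesian network source model," *Computer Journal*, vol. 40, 1997.

[10] N. Merhav and W. Szpankowski, "Average redundancy of the Shannon code for Markov sources," arXiv:1208.1225.

[11] H. Furstenberg, "Strict ergodicity and transformation of the torus," *Amer. J. Math.*, vol. 83, 1961.

[12] T. S. Han and M. Hoshi, "Interval algorithm for random number generation," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

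[13] S. Kakeya, "On the partial sums of an infinite series," *Sci. Rep. Tôhoku Imp. Univ.*, vol. 3, 1914.
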